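# On Time-Varying Transformations in the Robbins–Monro Procedure: A Worst-Case Geometric Mean Law

Claude

*Autonomous unpublished manuscript*

We study Robbins–Monro procedures in which each step is a prescribed function of the latest observation, and this function may change with time. The errors are independent with a known common law, of finite variance $\sigma^2$ and Fisher information $I$. The slope at the zero is known and is normalized to one. We show that an asymptotic variance of order $\sigma/\sqrt I$ is always attainable, and that in the worst case this order cannot be improved in mean square. For symmetric errors the best constant tends to $1/(2\pi)$ as $\sigma^2I\to\infty$.

*Key words and phrases.* Robbins–Monro, transformation of observations, Fisher information, false zeros, Hilbert transform, minimax mean square error.

## 0. Summary

The untransformed Robbins–Monro procedure has asymptotic variance $\sigma^2$. Anbar showed that transforming the observations by the score lowers this to $1/I$, under conditions which include that the score create no false zero of the regression function. We determine how much of this gain can be guaranteed without such conditions.

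The answer is the geometric mean of the two variances. For every error law with finite variance, two bounded transformations used in alternation attain it up to an absolute constant. For certain smooth symmetric laws, no sequence of Borel transformations does substantially better. In the lower bound the criterion is mean square error, taken uniformly over starting points in a bounded interval.

## 1. Introduction

Suppose that an observation at $X_n$ has the form

$$Y_n=M(X_n)+Z_n ,$$

where the $Z_n$ are independent with distribution $F$, and that the zero $\theta$ of $M$ is to be estimated. Let $\alpha=M'(\theta)>0$. With its best gain, the procedure of Robbins and Monro [12] has asymptotic variance $\sigma^2/\alpha^2$ (Sacks [13]).

Anbar [2] considered the steps $-An^{-1}g(Y_n)$. He showed that their asymptotic variance is at least $1/(\alpha^2I)$, and that the score $g=-f'/f$ attains this value if it belongs to his class of transformations. Membership in that class requires $Eg(M(x)+Z)$ to have the sign of $x-\theta$. He verified this sign condition for strictly strongly unimodal densities. It can fail for other densities.

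We drop the condition, and we enlarge the class of procedures to all recursions

$$X_1=x_1,\qquad X_{n+1}=X_n-g_n(Y_n), \tag{1}$$

where $g_1,g_2,\dots$ are nonrandom Borel functions. The gains are absorbed in the $g_n$, which may depend on $F$ and $\alpha$. For $M(x)=x-\theta$, put

$$V(F)=\inf_{(g_n)}\ \limsup_{n\to\infty}\ \sup_{|x_1-\theta|\le1} nE(X_n-\theta)^2 . \tag{2}$$

Other slopes reduce to this one by a change of scale.

We prove that there is an absolute constant $C$ such that

$$V(F)\le C\sigma/\sqrt I \tag{3}$$

for every $F$ with mean zero and finite positive variance. In particular, $V(F)=0$ if $I=\infty$. The procedures which give (3) also converge almost surely, and are asymptotically normal, for nonlinear $M$ satisfying the assumptions of Section 2. We then prove that

$$\lim_{x\to\infty}\ \sup\left\{\frac{V(F)}{\sigma/\sqrt I}:\ F\text{ symmetric},\ x\le\sigma^2I<\infty\right\}=\frac1{2\pi}. \tag{4}$$

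Thus, when the information inequality leaves room to divide the variance by a large factor $x$, the factor that can be guaranteed for symmetric errors is asymptotic to $2\pi\sqrt x$. Without symmetry the limit in (4) lies between $1/(2\pi)$ and $1/\pi$; we do not determine it.

The upper bound rests on two observations. First, no single transformation need satisfy the sign condition. It is enough to alternate between one which satisfies it to the right of $\theta$ and one which satisfies it to the left. Second, the score can be corrected on one side at small cost. The correction uses a *conjugate score*, formed from the Hilbert transform of $(\sqrt f)'$.

The closest earlier work, apart from [2], is that of Abdelhamid [1], who found the optimality of the score independently. Martin and Masreliez [9] and Price and VandeLinde [11] developed the robust theory, in which one uses the score of a least favorable law. Feng, Kao, Xu and Samworth [6] found the best monotone transformation in the corresponding problem of $M$-estimation. These results concern a single transformation. Section 5 shows that a single transformation satisfying the sign condition cannot give (3).

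Other authors allow the procedure to retain more than $X_n$. Fabian [4] attained the information bound without knowledge of the error density. In [5] he used an auxiliary consistent estimate to lead a recursive estimator to the correct zero. Venter [14], Polyak and Juditsky [10], and Yu, Banerjee and Ritov [15] dispense with knowledge of the slope. These procedures are not of the form (1). Our lower bound shows that, in general, no choice of gains and transformations can replace such additional information. We know of no earlier form of (3) or (4).

## 2. Preliminaries and assumptions

Throughout, $Z$ has distribution $F$, with mean zero and variance $0<\sigma^2<\infty$. We put $I=I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $I=\infty$ otherwise. The information inequality gives $\sigma^2I\ge1$.

We also use the fact that $I(F)$ is the supremum of $(\int\phi'\,dF)^2/\int\phi^2\,dF$ over compactly supported $C^1$ functions $\phi$ with positive denominator ([8], Theorem 4.2). Consequently $I$ is lower semicontinuous under weak convergence. The letters $c$ and $C$ denote positive constants which may change from line to line.

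**Assumption (A1).** *$M$ is Borel measurable, and $\inf_{|x-\theta|\ge\delta}M(x)\operatorname{sign}(x-\theta)>0$ for every $\delta>0$.*

**Assumption (A2).** *$M(\theta)=0$, and $M$ has a derivative $\alpha>0$ at $\theta$.*

These are implied by the assumptions on $M$ in [2].

**Definition.** Let $g_+$ and $g_-$ be bounded functions with bounded continuous derivatives, and put $h_\pm(t)=Eg_\pm(Z+t)$. They form a *pair of level $v>0$* if

(i) $h_\pm(0)=0$, $\ A_\pm:=h_\pm'(0)\ge1$, and $Eg_\pm(Z)^2=(2A_\pm-1)v$;

(ii) for some $c>0$ and all $t>0$, $\ h_+(t)\ge c\min(t,1)$ and $h_-(-t)\le-c\min(t,1)$.

Let $n_0=1$ and $n_j=2^{j!}$ for $j\ge1$. For $n_j\le n<n_{j+1}$, let $g^{(n)}$ be $g_+$ if $j$ is even and $g_-$ if $j$ is odd. The *alternating procedure* is

$$X_{n+1}=X_n-(\alpha n)^{-1}g^{(n)}(Y_n). \tag{5}$$

**Theorem 1.** *Assume* (A1) *and* (A2)*, and let $g_\pm$ be a pair of level $v$. Then, from every starting point, the process* (5) *converges to $\theta$ almost surely, and $n^{1/2}(X_n-\theta)$ converges in law to $N(0,v/\alpha^2)$. Moreover, $nE(X_n-\theta)^2\to v/\alpha^2$ uniformly for $x_1-\theta$ in bounded sets.*

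**Proof.** Take $\theta=0$. All estimates below are uniform for bounded $x_1$. Write

$$X_{n+1}=X_n-n^{-1}[H_n(X_n)+\xi_n],\qquad H_n(x)=\alpha^{-1}Eg^{(n)}(M(x)+Z).$$

The $\xi_n$ are bounded martingale differences, and $|X_n|\le C(1+\log n)$. Also $H_n(x)=A_nx+w_n(x)$, where $A_n$ is $A_+$ or $A_-$, $|w_n(x)|\le C|x|$, and $\sup_n|w_n(x)|=o(|x|)$ as $x\to0$.

Fix $\delta>0$ so small that $xH_n(x)\ge0$ for all $n$ and $|x|\le2\delta$. Let $\Omega_j$ be the event that $|\sum_{k=m}^n\xi_k/k|\le\delta/2$ for all $n\ge m\ge n_j$. The maximal Azuma–Hoeffding inequality gives $P(\Omega_j^c)\le2e^{-cn_j}$. Take $j$ so large that all steps from time $n_j$ on have size at most $\delta/2$, and suppose that $\Omega_j$ occurs.

If $X_m\le\delta$ for some $m\ge n_j$, then $X_n\le2\delta$ for all $n\ge m$. Otherwise, let $n$ be the first exception, and let $l$ be the last earlier index with $X_l\le\delta$. Then $X_{l+1}\le3\delta/2$ and $H_k(X_k)\ge0$ for $l<k<n$. Hence $X_n\le2\delta$, a contradiction.

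Let $i$ be the even one of $j$ and $j+1$. If $X_k>\delta$ for all $n_i\le k\le n_{i+1}$, then (A1) and (ii) give

$$X_{n_{i+1}}\le C(1+\log n_i)-c\log(n_{i+1}/n_i)+\delta/2 .$$

This is impossible for large $j$, because $\log(n_{i+1}/n_i)=i\log n_i$. Hence $X_n\le2\delta$ for all $n\ge n_{j+2}$. In the same way, the odd block gives $X_n\ge-2\delta$ for all $n\ge n_{j+2}$.

Since $\log n_{j+3}\le(j+3)^3\log n_j$, we conclude that

$$P\Big(\sup_{k\ge n}|X_k|>2\delta\Big)=O(n^{-p})\quad\text{for every }p. \tag{6}$$

This holds for all small $\delta$, and proves almost sure convergence.

The rest is the usual linearization, as in [13]. By (6), both $E|X_nw_n(X_n)|$ and $Ew_n(X_n)^2$ are at most $o(1)EX_n^2+O(n^{-2})$. Also $Eg^{(n)}(Y_n)^2=(2A_n-1)v+o(1)$. Squaring (5), we find that $y_n=nEX_n^2-v/\alpha^2$ satisfies

$$y_{n+1}=\Big(1-\frac{2A_n-1+o(1)}n\Big)y_n+o(1/n).$$

As $2A_n-1\ge1$, it follows that $y_n\to0$.

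Finally, $\zeta_k=\xi_k-\alpha^{-1}g^{(k)}(Z_k)$ are martingale differences with $E\zeta_k^2\to0$. For fixed $m>\max A_\pm$,

$$X_n=O(1/n)-\sum_{k=m}^{n-1}b_{kn}\big[\alpha^{-1}g^{(k)}(Z_k)+w_k(X_k)+\zeta_k\big],$$

where $b_{kn}=k^{-1}\prod_{k<l<n}(1-A_l/l)$ lies in $[0,1/(n-1)]$. The terms containing $w_k$ and $\zeta_k$ contribute $o(n^{-1/2})$ in $L^2$. What remains is a sum of independent centered variables, each of size $O(1/n)$, whose variance must therefore be asymptotic to $v/(\alpha^2n)$. Lindeberg's theorem applies. ∎

## 3. Optimization problem

We look for pairs of low level. Suppose first that $f$ is a smooth density and that $f$ and all its derivatives are bounded and integrable. For bounded $G$, write

$$h_G(t)=\int G(y)[f(y-t)-f(y)]\,dy .$$

Fix $\varepsilon>0$ and put $r=(f+\varepsilon^2)^{1/2}$. Let $R(y,z)$, $z\ge0$, be the Poisson integral of $r$. Thus $R$ is harmonic in the upper half-plane, $R(y,0)=r(y)$, and $R\ge\varepsilon$. The function $R-\varepsilon$ and all its derivatives are bounded and square integrable in $y$, uniformly in $z\ge0$. This justifies the differentiations and integrations by parts below.

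Define the regularized *score* and *conjugate score* by

$$\psi(y)=-\frac{2R_y(y,0)}{r(y)},\qquad q(y)=\frac{2R_z(y,0)}{r(y)} .$$

Both are bounded, and $q$ is even if $f$ is even. Let $\nu(d\xi)=(2\pi)^{-1}|\widehat{r-\varepsilon}(\xi)|^2d\xi$, and put

$$J=\int\frac{f'^2}{f+\varepsilon^2}=4\int r'^2=4\int\xi^2\,\nu(d\xi).$$

Passing to height $z$ multiplies the Fourier transform by $e^{-|\xi|z}$. Hence $R_y(\cdot,0)$ and $R_z(\cdot,0)$ are orthogonal in $L^2$ and have equal norms. Since $f'=2rr'$ and $f\le r^2$, we obtain

$$\int\psi^2f\le J,\qquad\int q^2f\le J,\qquad h_\psi'(0)=J,\qquad h_q'(0)=0. \tag{7}$$

So $q$ adds nothing to the slope at the zero. Its use is to control the negative values of $h_\psi$.

**Lemma 1.** *For every $\gamma>1/(4\pi)$ there is a constant $B_0\ge0$, depending only on $\gamma$, such that for all $f$ and $\varepsilon$ as above and all $B>0$, $t>0$,*

$$h_\psi(t)+(B+B_0)\,h_q(t)+\gamma B^{-1}Jt\ \ge\ 0. \tag{8}$$

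**Proof.** Fix $t$. Put $S(y,z)=R(y-t,z)$ and $L=\log(S/R)$, and define

$$d(z)=\int S^2|\nabla L|^2dy,\qquad D=\int_0^\infty d(z)\,dz,\qquad K(z)=\int(S^2-\varepsilon^2)L_y\,dy .$$

We first show that

$$h_\psi(t)=2K(0),\qquad h_q(t)=2D. \tag{9}$$

At $z=0$ we have $S^2-\varepsilon^2=f(y-t)$ and $2L_y=\psi(y)-\psi(y-t)$. This gives the first equality. For the second we use Picone's classical identity, which for harmonic $R$ reads

$$\operatorname{div}\big[(S^2-R^2)\nabla R/R\big]=|\nabla S|^2-|\nabla R|^2-S^2|\nabla L|^2 .$$

(Its counterpart on the boundary is the ground state representation of Frank, Lieb and Seiringer [7].) On integration in $y$, the first two terms on the right cancel by translation invariance. Hence $\int(S^2-R^2)R_z/R\,dy$ has derivative $-d(z)$. This integral equals $h_q(t)/2$ at $z=0$ and tends to zero as $z\to\infty$. Thus (9) holds.

Since $2\gamma>1/(2\pi)$, we can choose $\vartheta\in(\pi,2\pi)$ and $N\ge1$ such that

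$$\mu:=\vartheta^{-1/2}+2e^{-\pi N}\le(2\gamma)^{1/2}.$$

In the rest of the proof, constants depend only on $\vartheta$ and $N$. Choose $z_0\in[Nt,(N+1)t]$ with $t\,d(z_0)\le D$, and put

$$\ell=t\int_{|\xi|t\le\vartheta}\xi^2\,\nu(d\xi).$$

*Comparison of $K(0)$ with $K(z_0)$.* Integration by parts gives

$$K'(z)=\int\big[(S^2)_zL_y-(S^2)_yL_z\big]dy,\qquad\text{so}\qquad |K'(z)|\le2\,d(z)^{1/2}\Big(\int|\nabla S|^2dy\Big)^{1/2}.$$

By Plancherel's theorem,

$$\int_0^{z_0}\!\!\int|\nabla S|^2dy\,dz=\int|\xi|\,(1-e^{-2|\xi|z_0})\,\nu(d\xi)\le\frac{tJ}{4\vartheta}+2(N+1)\ell .$$

Therefore

$$K(0)\ge K(z_0)-(DtJ/\vartheta)^{1/2}-C(D\ell)^{1/2}. \tag{10}$$

*A lower bound for $K(z_0)$.* All functions are now evaluated at height $z_0$, and norms are those of $L^2(dy)$. The form of the Poisson kernel gives $|R_y|\le R/z_0\le R/t$. So $R$ varies by at most a factor $e$ on any interval of length $t$. Put

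$$Q(y)=\exp\Big(t^{-1}\int_{y-t}^y\log R\Big).$$

Then $(\log Q)'=-L/t$, and $Q(y)$ is one of the values of $R$ on $[y-t,y]$. It follows that

$$\|S-Q\|\le t\|R_y\|,\qquad S+Q\le4S,\qquad|S-R|\le eQ|L| .$$

Consequently

$$\begin{aligned}K(z_0)&=\int(Q^2-\varepsilon^2)L_y+\int(S^2-Q^2)L_y\\&=\frac2t\int Q^2L^2+\int(S^2-Q^2)L_y\\&\ge\frac{2}{e^2t}\|S-R\|^2-4\big(Dt\|R_y\|^2\big)^{1/2}.\end{aligned}$$

Because $\vartheta<2\pi$, we have $\sin^2(\xi t/2)\ge c\,\xi^2t^2$ for $|\xi|t\le\vartheta$. Hence

$$\|S-R\|^2=\int4\sin^2(\xi t/2)\,e^{-2|\xi|z_0}\nu(d\xi)\ge c\,t\ell .$$

Also $t\|R_y\|^2=t\int\xi^2e^{-2|\xi|z_0}\nu(d\xi)\le\ell+e^{-2\pi N}tJ/4$.

Inserting these estimates in (10) and minimizing over $\ell$, we get

$$K(0)\ge c\ell-C(D\ell)^{1/2}-\mu(DtJ)^{1/2}\ge-B_0D-\mu(DtJ)^{1/2}.$$

By (9), this gives $h_\psi(t)\ge-B_0h_q(t)-2[\gamma tJh_q(t)]^{1/2}$. Now (8) follows from the inequality between the arithmetic and geometric means. ∎

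**Theorem 2.** *For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. Let $F$ have mean zero and variance $0<\sigma^2<\infty$. Put $k_F=1/(2\pi)$ if $F$ is symmetric, and $k_F=1/\pi$ otherwise. Then a pair of level $v$ exists for every*

$$v>(k_F+\eta)\frac{\sigma}{\sqrt I}+\frac{C_\eta}I, \tag{11}$$

*the right side being zero if $I=\infty$. In particular, $V(F)$ is at most the right side of* (11)*, and* (3) *holds.*

**Proof.** Choose $1/(4\pi)<\gamma<\gamma'<1/(4\pi)+\eta/8$. Let $\tilde Z=Z+\delta W$, where $\delta>0$ and $W$ is standard normal and independent of $Z$. The density $f$ of $\tilde Z$ satisfies the conditions of this section, and its variance is $\tau^2=\sigma^2+\delta^2$. Let $\chi(y)=\max(-\Lambda,\min(y,\Lambda))$, and put

$$G=\frac{\psi+(B+B_0)q}{J}+\frac{\gamma'}B\chi,\qquad B^2=\gamma'\tau J^{1/2}. \tag{12}$$

The first term of (12) contributes a bounded function to $h_G$. By Lemma 1, there is therefore a $t_0>0$ such that this contribution is at least $-\gamma B^{-1}\min(t,t_0)$ for all $t>0$. On the other hand,

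$$h_\chi(t)=\int_0^tP(|\tilde Z+u|<\Lambda)\,du\ge P(|\tilde Z|<\Lambda-t_0)\min(t,t_0).$$

Since $\gamma'>\gamma$, a large $\Lambda$ gives $h_G(t)\ge c\min(t,1)$ for all $t>0$. By (7), $h_G'(0)\ge1$.

Under $f$, each of $Bq/J$ and $\gamma'\chi/B$ has variance at most $\gamma'\tau J^{-1/2}$. Their sum thus has variance at most $4\gamma'\tau J^{-1/2}$. If $F$ is symmetric, one of them is even and the other odd, and the factor 4 may be replaced by 2. The remaining part $(\psi+B_0q)/J$ of $G$ has standard deviation at most $(1+B_0)J^{-1/2}$. Hence

$$\operatorname{Var}G(\tilde Z)\le(k_F+\eta)\,\tau J^{-1/2}+C_\eta J^{-1}.$$

As $\varepsilon\downarrow0$, $J$ increases to the Fisher information of $\tilde Z$. As $\delta\downarrow0$, the lower limit of that information is at least $I$. We may therefore choose $\delta$ and $\varepsilon$ so that $\operatorname{Var}G(\tilde Z)<v$.

Now put

$$g(y)=\frac{EG(y+\delta W)-EG(\tilde Z)}{h_G'(0)} .$$

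This function is smooth and bounded, with bounded derivative. We have $Eg(Z+t)=h_G(t)/h_G'(0)$, and Jensen's inequality gives $s^2:=Eg(Z)^2<v$. We may assume $s>0$; if $s=0$, add a small positive multiple of $\arctan y-E\arctan Z$ and normalize the slope to one again.

Choose $A_+\ge1$ with $A_+^2s^2=(2A_+-1)v$. Then $g_+=A_+g$ has the required properties. If $g_+^*$ is the function constructed in this way for $-Z$, take $g_-(y)=-g_+^*(-y)$.

The bound on $V(F)$ follows from Theorem 1. It implies (3) because $1/I\le\sigma/\sqrt I$. ∎

**Remark.** When $\sigma^2I$ is large, the score in (12) supplies nearly all of the slope, but only a negligible part of the bound on the variance. The main part comes from the two terms which remove false zeros on one side. The next two sections show that this cost cannot in general be avoided.

## 4. A lower bound for arbitrary transformations

In this section $F$ has a positive $C^2$ density $f$ with

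$$|f'|+|f''|\le Cf . \tag{13}$$

For $x$ in any bounded interval and all $y$, the ratio $f(y-x)/f(y)$ is then bounded above and below, and

$$|f(y-x)-f(y)|\le C|x|f(y),\qquad|f(y-x)-f(y)+xf'(y)|\le Cx^2f(y). \tag{14}$$

Fix $0<b<T\le1$, and put

$$\varphi_x(y)=\frac{f(y-T-x)-f(y)+xf'(y)}{f(y)},\qquad\kappa^2=\sup_{|x|\le b}\int\varphi_x^2f . \tag{15}$$

The functions $\varphi_x$, $|x|\le b$, are uniformly bounded and have mean zero under $f$. Each combines the score with a difference of the kind used by Chapman and Robbins [3].

If $\kappa$ is small, every transformation has nearly the same regression function near $\theta+T$ as near $\theta$. We shall show that a procedure which is too accurate at $\theta$ can then be trapped at $\theta+T$.

Take $M(x)=x-\theta$ and $x_1=0$, and write $e_n=X_n-\theta$. In the next two lemmas we suppose that a procedure (1) satisfies

$$\sup_{|\theta|\le1}E_\theta e_n^2\le v/n\quad\text{for all large }n. \tag{16}$$

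In their proofs $\theta$ is uniformly distributed on $[-1,1]$ and independent of the errors, and $\mathcal F_k$ is generated by $\theta,Z_1,\dots,Z_{k-1}$. Put

$$\bar g_k=g_k1\{|g_k|\le1\},\qquad s_k^2=\operatorname{Var}\bar g_k(Z),\qquad p_k=P(|g_k(Z)|>1).$$

The first lemma shows that (16) alone forces the steps to be of the customary size.

**Lemma 2.** *As $m\to\infty$, $\ \sum_{k\ge m}s_k^2=O(1/m)$, and $\sum_{m\le k\le Lm}p_k\to0$ for each fixed $L$.*

**Proof.** For large $k$ we have $Eg_k(Y_k)^2=E(e_{k+1}-e_k)^2\le4v/k$ and $P(|e_k|\le1)\ge1/2$. Comparison of densities gives

$$Eg_k(Z)^2\le C_1/k . \tag{17}$$

Fix $\rho\ge1$; the constants $c,C$ may depend on it. Put $g_k^\rho=g_k1\{|g_k|\le\rho\}$ and $s_k(\rho)^2=\operatorname{Var}g_k^\rho(Z)$. Choose a Lipschitz function $\Phi$ with $0\le\Phi(u)\le u^2$ which equals $u^2$ for $|u|\le4\rho$ and vanishes for $|u|\ge5\rho$. Let $(e_k')$ be an independent copy of $(e_k)$, with its own $\theta$, and put $u_k=E\Phi(e_k-e_k')$. Then $0\le u_k\le2v/k$.

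Condition on $e_k=x$ and $e_k'=x'$. Suppose first that $|x|,|x'|\le6\rho$, and put

$$\Delta=g_k^\rho(x+Z_k)-g_k^\rho(x'+Z_k').$$

By (14) and comparison of densities,

$$|E\Delta|\le Cs_k(\rho)(|x|+|x'|),\qquad c\,s_k(\rho)^2\le\operatorname{Var}\Delta\le Cs_k(\rho)^2 .$$

If $|x|,|x'|\le1$, then $|x-x'-\Delta|\le4\rho$, so that $E\Phi(x-x'-\Delta)=(x-x'-E\Delta)^2+\operatorname{Var}\Delta$. Otherwise $x^2+x'^2\ge1$, and we use the Lipschitz property of $\Phi$. In both cases

$$E\Phi(x-x'-\Delta)\ge\Phi(x-x')+c\,s_k(\rho)^21\{|x|,|x'|\le1\}-Cs_k(\rho)(x^2+x'^2).$$

We have $e_{k+1}-e_{k+1}'=x-x'-\Delta$ unless one of the two steps exceeds $\rho$ in size. By (17), that event has probability at most $C/k$. By (17) and independence, the integral of $\Delta^2$ over it is at most $C/k^2$. So the event contributes at most $C(x^2+x'^2)/k+C/k^2$ to $E\Phi(x-x'-\Delta)$.

Suppose next that $\max(|x|,|x'|)>6\rho$. Then $\Phi(x-x')=0$, and no decrease is possible, unless both $|x|$ and $|x'|$ exceed one. The latter event has probability at most $v^2/k^2$, and $\Phi$ is bounded.

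Averaging over $x$ and $x'$, we obtain for large $k$

$$u_{k+1}-u_k\ge c\,s_k(\rho)^2-Cs_k(\rho)/k-C/k^2\ge\tfrac12c\,s_k(\rho)^2-C'/k^2 .$$

Summation gives $\sum_{k\ge m}s_k(\rho)^2=O(1/m)$. The case $\rho=1$ is the first assertion.

By (17), $Eg_k^\rho(Z)\to0$. Chebyshev's inequality then gives $p_k\le4s_k(\rho)^2+C_1/(\rho^2k)$ for large $k$. Sum over $m\le k\le Lm$, let $m\to\infty$, and then let $\rho\to\infty$. ∎

Put $h_k(x)=E\bar g_k(x+Z)$ and $\lambda_k=h_k'(0)=-\int\bar g_kf'$. By (13) and (14), for $x$ in bounded intervals,

$$|\lambda_k|\le Cs_k,\qquad|h_k(x)-h_k(0)-\lambda_kx|\le Cs_kx^2,\qquad\operatorname{Var}\bar g_k(x+Z)\le Cs_k^2 . \tag{18}$$

Define

$$\Pi_{m,n}=\prod_{k=m}^{n-1}(1-\lambda_k),\qquad z_{m,n}=\sum_{k=m}^{n-1}\Pi_{k+1,n}h_k(0),\qquad\xi_k=\bar g_k(Y_k)-h_k(e_k),$$

and

$$a_k=\max_{|x|\le b}|h_k(T+x)-h_k(0)-\lambda_kx|=\max_{|x|\le b}\Big|\int\bar g_k\varphi_xf\Big| .$$

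By Lemma 2 and the Cauchy–Schwarz inequality, $\sum_{m\le k\le L^2m}s_k$ is bounded for each fixed $L$. Hence, for large $m$, the products $\Pi_{k,n}$ with $m\le k\le n\le L^2m$ lie between two positive constants depending on $L$.

**Lemma 3.** *For each fixed $L$, as $m\to\infty$, uniformly in $m<n\le Lm$,*

$$z_{m,n}=O(m^{-1/2}), \tag{19}$$

$$\Pi_{m,n}\le C_0(vm/n)^{1/2}+o(1), \tag{20}$$

$$\sum_{k=m}^{n-1}\Pi_{k+1,n}\,a_k\le\kappa\sqrt v+o(1). \tag{21}$$

*The constant $C_0$ depends only on $f$.*

**Proof.** It suffices to argue along an arbitrary sequence $n=n(m)$. All sums run over $m\le k<n$. Put

$$N=\sum\Pi_{k+1,n}\,\xi_k1\{|e_k|\le1\},$$

so that $EN^2=O(1/m)$. Define $\mathcal R$ by

$$e_n=\Pi_{m,n}e_m-z_{m,n}-N+\mathcal R . \tag{22}$$

We claim that $m^{1/2}\mathcal R\to0$ in probability. Fix $K>1$. By (16), the probability that some $|e_k|$ exceeds $K$ is at most $vL/K^2$. By Lemma 2, the probability that $|e_k|\le K$ and $|g_k(Y_k)|>1$ for some $k$ tends to zero. Outside these two events, $-\mathcal R$ equals

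$$\sum\Pi_{k+1,n}\Big([h_k(e_k)-h_k(0)-\lambda_ke_k]1\{|e_k|\le K\}+\xi_k1\{1<|e_k|\le K\}\Big).$$

By (16), (18) and orthogonality of martingale differences, this sum has $L^1$ norm at most

$$C\sum s_k/k+C\Big(\sum s_k^2/k\Big)^{1/2}=O(1/m).$$

Letting $K\to\infty$ proves the claim.

Since $z_{m,n}$ is nonrandom, (22) now gives (19). It follows from (22) that $m^{1/2}\mathcal R$ is bounded in $L^2$, and hence tends to zero in $L^{4/3}$. Thus, for any variables $U=U_m$ with mean zero and bounded fourth moments,

$$\big|E[U(\Pi_{m,n}e_m-N)]\big|\le(v/n)^{1/2}(EU^2)^{1/2}+o(m^{-1/2}). \tag{23}$$

To prove (20), let $\mu$ be a median of $e_m$. Take $U=\operatorname{sign}(e_m-\mu)$, giving it a constant value in $[-1,1]$ on $\{e_m=\mu\}$ so that $EU=0$. Then $EUN=0$, and the left side of (23) equals $\Pi_{m,n}E|e_m-\mu|$.

We bound this expectation below by the standard two-point argument. The variable $X_m-\mu$ is a fixed function of the independent observations $Z_k-\theta$, $k<m$. By (14), the squared Hellinger distance between their joint laws under $\theta$ and $\theta+u$ is at most $Cmu^2$. For $u=cm^{-1/2}$ with $c$ small, the total variation distance is therefore at most $1/2$. So the two mean absolute errors of $X_m-\mu$, as an estimator of the parameter, add up to at least $u/2$. Integration over $\theta\in[-1,1-u]$ gives $E|e_m-\mu|\ge C_0^{-1}m^{-1/2}$, with $C_0$ depending only on $f$. This proves (20).

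To prove (21), choose $\varphi^{(k)}$ among the functions $\pm\varphi_x$, $|x|\le b$, so that $\int\bar g_k\varphi^{(k)}f=a_k$. Take

$$U=n^{-1/2}\sum\big[\varphi^{(k)}(Y_k)-E(\varphi^{(k)}(Y_k)\mid\mathcal F_k)\big]1\{|e_k|\le1\}.$$

The summands are bounded martingale differences. So $EU^4$ is bounded and $EUe_m=0$. By (14), for $|x|\le1$,

$$\operatorname{Var}\varphi^{(k)}(x+Z)\le\kappa^2+C|x|,$$

$$\operatorname{Cov}\big(\bar g_k(x+Z),\varphi^{(k)}(x+Z)\big)=a_k+O(s_k|x|).$$

Since $a_k\le Cs_k$, $\sum s_k=O(1)$ and $E|e_k|=O(m^{-1/2})$, it follows that

$$EU^2\le\kappa^2+o(1),\qquad EUN=n^{-1/2}\Big(\sum\Pi_{k+1,n}a_k+o(1)\Big).$$

Now (23) gives (21). ∎

**Theorem 3.** *If $F$ has a positive $C^2$ density satisfying* (13)*, then for all $0<b<T\le1$, with $\kappa$ given by* (15)*,*

$$V(F)\ge b^2/\kappa^2 .$$

**Proof.** Otherwise some procedure satisfies (16) with $\beta:=(b-\kappa\sqrt v)/4>0$. Choose an integer $L\ge3$ with $bC_0(2v/L)^{1/2}<\beta$. Let $m_0$ be large, and put $m_j=L^jm_0$.

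We run the procedure with $\theta=-T$, so that $e_k=T+X_k$. The conclusions of Lemmas 2 and 3 concern nonrandom quantities, so they remain available.

Let $\mathcal A$ be the event $|X_{m_0}|\le m_0^{-1/4}$. By (16), it has positive probability when $\theta=0$. The laws of $(Z_k-\theta)_{k<m_0}$ for different $\theta$ are mutually absolutely continuous. Hence $\mathcal A$ has probability $p>0$ when $\theta=-T$.

Let $\mathcal B_j$ be the event that both of the following hold:

- there is no $k\in[m_j,m_{j+1})$ with $|X_k|\le b$ and $|g_k(Y_k)|>1$;
- for all $l\in[m_j,m_{j+1})$, $\ \big|\sum_{k=m_j}^l\Pi_{m_j,k+1}^{-1}\,\xi_k1\{|X_k|\le b\}\big|\le m_j^{-1/4}$.

By Lemma 2, (18) and Doob's inequality, if $m_0$ is large then for all $j\ge0$

$$P(\mathcal B_j^c\mid\mathcal F_{m_j})\le C\sum_{m_j\le k<m_{j+1}}p_k+Cm_j^{-1/2}\le\tfrac12 .$$

Thus $\mathcal E_j=\mathcal A\cap\mathcal B_0\cap\dots\cap\mathcal B_{j-1}$ has probability at least $2^{-j}p$.

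We show by induction that on $\mathcal E_j$ we have $|X_n|\le b$ for $m_0\le n\le m_j$. This holds for $n=m_0$. Suppose that it holds for $m_0\le k<n$. For these $k$,

$$X_{k+1}=(1-\lambda_k)X_k-h_k(0)-[h_k(T+X_k)-h_k(0)-\lambda_kX_k]-\xi_k .$$

Put $m=\max(m_0,\lceil n/L\rceil)$, so that $m<n\le Lm$. Iterating from $m$ to $n$ gives

$$|X_n|\le\Pi_{m,n}|X_m|+|z_{m,n}|+\sum_{k=m}^{n-1}\Pi_{k+1,n}a_k+\Big|\sum_{k=m}^{n-1}\Pi_{k+1,n}\xi_k\Big| .$$

If $m_0$ is large, independently of $j$ and $n$, the four terms are bounded as follows.

1. If $m=m_0$, the first term is at most $Cm_0^{-1/4}\le\beta$. Otherwise $m/n\le2/L$, and it is at most $\beta$ by (20).
2. The second is at most $\beta$ by (19).
3. The third is at most $\kappa\sqrt v+\beta$ by (21).
4. The interval $[m,n)$ meets at most two blocks $[m_i,m_{i+1})$. On such a block $\Pi_{k+1,n}=\Pi_{m_i,n}\Pi_{m_i,k+1}^{-1}$, and $n\le L^2m_i$. So the fourth term is at most $Cm_0^{-1/4}\le\beta$.

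Hence $|X_n|\le\kappa\sqrt v+4\beta=b$, which completes the induction.

On $\mathcal E_j$, therefore, $e_{m_j}\ge T-b$. Consequently

$$m_jE_{-T}\,e_{m_j}^2\ge m_0(L/2)^jp\,(T-b)^2\to\infty ,$$

contrary to (16). ∎

## 5. A minimax result

We apply Theorem 3 to a nearly normal density with a fine ripple.

**Example.** Fix $K\ge1$ and $0<a<1$. Let $f_0$ be the density proportional to $e^{-\rho(y)}$, where $\rho(y)=K^2\log\cosh(y/K)$. This is a smooth analogue of Huber's density, which is Example (iv) of [2]. The first three derivatives of $\rho$ are bounded. The Fisher information of $f_0$ is

$$I_0=\int\rho'^2f_0=\int\rho''f_0\le1 .$$

As $K\to\infty$, $\rho(y)$ increases to $y^2/2$, so the variance $\sigma_0^2$ of $f_0$ tends to one.

Let $F_\omega$ have the symmetric density

$$f(y)=c_\omega f_0(y)\,w(\omega y),\qquad w(u)=1+a\cos u, \tag{24}$$

where $c_\omega$ is the normalizing constant. For $\omega\ge1$ we have $|f^{(j)}|\le C\omega^jf$ for $j=1,2,3$, so (13) holds. Here and below, constants depend only on $K$ and $a$.

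Let $i_1$ and $i_2$ be the averages over one period of $w'^2/w$ and $w''^2/w$. Then

$$i_1\ge\frac{a^2}{2(1+a)},\qquad i_2\le\frac{a^2}{2(1-a)} .$$

As $\omega\to\infty$, averaging over the periods gives

$$c_\omega\to1,\quad\sigma^2\to\sigma_0^2,\quad\int\rho'^2f\to I_0,\quad I\sim i_1\omega^2,\quad\int f''^2/f\sim i_2\omega^4 .$$

Take

$$T=2\pi/\omega,\qquad b=(16\pi^2I_0/i_2)^{1/4}\,\omega^{-3/2},$$

so that $b<T\le1$ for large $\omega$. Write

$$\varphi_x(y)=\frac{f(y-x-T)-f(y-x)}{f(y)}+\frac{f(y-x)-f(y)+xf'(y)}{f(y)} .$$

Since $T$ is a period of $w(\omega y)$, the first fraction equals $[1+O(\omega b)][T\rho'(y)+O(T^2)]$. By Taylor's formula, the second equals $x^2f''(y)/(2f(y))+O(\omega^3b^3)$. Thus, uniformly in $y$ and $|x|\le b$,

$$\varphi_x=T\rho'+\tfrac12x^2f''/f+O(\omega^{-3/2}).$$

The first term is odd and the second is even. Hence

$$\kappa^2=T^2I_0+\tfrac14b^4i_2\omega^4+o(\omega^{-2})\sim8\pi^2I_0\,\omega^{-2}.$$

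Theorem 3 now gives $V(F_\omega)\ge[1+o(1)]/\big(2\pi\omega\sqrt{I_0i_2}\big)$. Therefore

$$\liminf_{\omega\to\infty}\frac{V(F_\omega)}{\sigma/\sqrt I}\ \ge\ \frac1{2\pi\sigma_0}\Big(\frac{i_1}{I_0i_2}\Big)^{1/2}\ \ge\ \frac1{2\pi\sigma_0}\Big(\frac{1-a}{1+a}\Big)^{1/2}. \tag{25}$$

**Theorem 4.** *With $V$ defined by* (2)*,*

$$\lim_{x\to\infty}\ \sup\left\{\frac{V(F)}{\sigma/\sqrt I}:\ F\text{ symmetric},\ x\le\sigma^2I<\infty\right\}=\frac1{2\pi}.$$

*If the supremum is taken over all $F$ with mean zero and $x\le\sigma^2I<\infty$, the limit exists and lies in $[1/(2\pi),\,1/\pi]$.*

**Proof.** Both suprema are nonincreasing in $x$. By Theorem 2, each ratio is at most $k_F+\eta+C_\eta x^{-1/2}$. Letting $x\to\infty$ and then $\eta\to0$ gives the upper bounds.

The laws $F_\omega$ are symmetric, and for them $\sigma^2I\to\infty$. So both limits are at least the right side of (25). Let $K\to\infty$ and $a\to0$. ∎

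**Remarks.** (a) One transformation does not suffice for (3). For the density (24) and $t=3\pi/(2\omega)$,

$$-f'(y)=ac_\omega\omega f_0(y)\sin\omega y+O(f(y)),$$

$$f(y-t)-f(y+t)=-2ac_\omega f_0(y)\sin\omega y+O(f(y)/\omega).$$

Let $M(x)=x-\theta$, and let $g\in L^2(f)$ satisfy the sign condition, so that $Eg(Z+t)\ge0\ge Eg(Z-t)$. Then

$$-\int gf'\le\int g(y)\Big(-f'(y)+\frac\omega2[f(y-t)-f(y+t)]\Big)dy\le C\Big(\int g^2f\Big)^{1/2}.$$

For $g$ in Anbar's class the left side is positive, and the best asymptotic variance is $\int g^2f/(\int gf')^2$ ([2], formula (9)). That variance is therefore at least $C^{-2}$, however large $\omega$ is.

So the laws $F_\omega$ separate three orders of magnitude. The information bound is of order $\omega^{-2}$. The best value over all sequences of transformations is of order $\omega^{-1}$, and two transformations attain this order. The best variance in Anbar's class is of order one.

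(b) Theorem 4 describes the worst error laws; for many particular laws the score attains $1/I$ by [2]. The proof of Theorem 3 uses the mean square criterion (2), and we make no claim about procedures required only to have a limiting distribution.

## References

[1] Abdelhamid, S. N. (1973). Transformation of observations in stochastic approximation. *Ann. Statist.* **1** 1158–1174.

[2] Anbar, D. (1973). On optimal estimation methods using stochastic approximation procedures. *Ann. Statist.* **1** 1175–1184.

[3] Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* **22** 581–586.

[4] Fabian, V. (1973). Asymptotically efficient stochastic approximation; the RM case. *Ann. Statist.* **1** 486–495.

[5] Fabian, V. (1978). On asymptotically efficient recursive estimation. *Ann. Statist.* **6** 854–866.

[6] Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.

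[7] Frank, R. L., Lieb, E. H. and Seiringer, R. (2008). Hardy–Lieb–Thirring inequalities for fractional Schrödinger operators. *J. Amer. Math. Soc.* **21** 925–950.

[8] Huber, P. J. and Ronchetti, E. M. (2009). *Robust Statistics*, 2nd ed. Wiley, Hoboken.

[9] Martin, R. D. and Masreliez, C. J. (1975). Robust estimation via stochastic approximation. *IEEE Trans. Inform. Theory* **21** 263–271.

[10] Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **30** 838–855.

[11] Price, E. L. and VandeLinde, V. D. (1979). Robust estimation using the Robbins–Monro stochastic approximation algorithm. *IEEE Trans. Inform. Theory* **25** 698–704.

[12] Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

[13] Sacks, J. (1958). Asymptotic distribution of stochastic approximation procedures. *Ann. Math. Statist.* **29** 373–405.

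[14] Venter, J. H. (1967). An extension of the Robbins–Monro procedure. *Ann. Math. Statist.* **38** 181–190.

[15] Yu, Y., Banerjee, M. and Ritov, Y. (2025). The root finding problem revisited: beyond the Robbins–Monro procedure. arXiv:2508.17591.
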